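\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.5cm,right=3cm,top=3cm,bottom=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\ep}{\epsilon}
\newcommand{\vb}{\bar{v}}

\begin{document}

\title{Controlling SIR and SIR-NC Epidemics in Many Communities:
  Global Optima in Polynomial Time for Costs Proportional to
  Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Optimal control of an epidemic in interacting communities is studied
  for the classical SIR model, the non-population conserving SIR
  (SIR-NC) model, and a family of models that joins the two. Every
  community starts with some infection and chooses, as a function of
  time, one of finitely many levels of testing and contact restriction
  for its infected. The horizon is infinite. The cost consists of a
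  running cost proportional to prevalence and a weighted sum of the
  final attack rates. This problem can have exponentially many local
  minima. When the levels are ordered by strictness, we show that it
  has an exact convex reformulation. A control within $\ep$ of the
  global optimum can then be computed in time polynomial in the input
  length and $\log(1/\ep)$, on any network and for any reproduction
  number. This control is constant in time. Moreover, a single
  priority list of restrictions gives an optimal control for every
  price of infection. The algorithm handles any number of objectives
  if the controller may randomize and the objectives are measured in
  expectation. For SIR-NC, these results assume positive running costs
  and a finite optimum.

  Without randomization, meeting given budgets and caps on the attack
  rates is a linear program for SIR-NC and is NP-hard for every other
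  model in the family. For the classical model with a common cap
  $\delta$, the SIR-NC program finds a feasible control whenever one
  exists for an outbreak whose spreading rates and initial exposures
  are larger by the factor $-\log(1-\delta)/\delta$. Unless
  $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm has this
  guarantee with a smaller factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Background}
\label{sec:background}

The SIR model of Kermack and McKendrick \cite{KM27} is the usual
starting point for deciding how much testing and isolation to apply
during an epidemic. For a single community much is known. Optimal
isolation with linear costs was studied by Wickwire \cite{Wickwire75},
and isolation with limited resources by Hansen and Day
\cite{Hansen11}. Borkar and Manjunath \cite{BM20} argue that control
becomes easier if the removed are taken out of the mixing population.
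Their SIR-NC model, which goes back to \cite{Gleissner88}, has a
closed form solution; see \cite{Ball93} for its stochastic version and
\cite{Clancy99,Piunovskiy20} for its impulse control. They go on to
formulate control problems with several objectives and with
interacting communities. Here the closed form is lost, and they use
dynamic programming on a discretized state space, together with a two
time scale approximation for two communities. The size of such a state
space is exponential in the number of communities.

Two questions are left open by this. Can the multi-community problem
be solved to global optimality at a reasonable computational cost? And
is SIR-NC really easier to control than the classical model?

The existing methods for networks do not answer these questions,
because depletion of the susceptibles makes the problem nonconvex. One
approach is to optimize a surrogate, such as the decay rate of the
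linearized model \cite{Preciado14,Ma20} or an upper bound on the cost
\cite{Ogura16,Wang22}. Another keeps the nonlinear model and obtains
necessary conditions \cite{Moschen25} or numerical solutions with no
guarantee of global optimality \cite{Acemoglu21,Talaei26}. Exact
solutions in arbitrary dimension are available when the dynamics is
linear in the state \cite{Rantzer22,Blanchini23,Li25}, which for SIR
means ignoring depletion. On the negative side, choosing edges to
delete from an SIR network is NP-hard \cite{Yi20}.

We answer both questions for interventions that act on the infected
and whose cost is proportional to prevalence, as in testing, tracing
and isolation. For levels ordered by strictness,
Theorem~\ref{thm:main} finds the global optimum over all time-varying
controls in polynomial time, for classical SIR as well as for SIR-NC.
To our knowledge, no such algorithm was known for either nonlinear
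model on a general network. The theorem also covers many objectives,
provided that they need to be met only in expectation. If they must be
met with certainty, the two models differ. The problem is then a
linear program for SIR-NC (Theorem~\ref{thm:nc}) and is NP-hard for
classical SIR. For the latter, designing the control with SIR-NC gives
the smallest safety margin in transmissibility that any polynomial
time method can have, unless $\mathrm{P}=\mathrm{NP}$
(Theorem~\ref{thm:sharp}).

Several ingredients are borrowed. Describing a control by its
occupation measure is standard for Markov decision processes
\cite{Borkar88,Altman99}. Our convex reformulation is modeled on the
Lov\'asz extension of a submodular function \cite{Lovasz83,Bach19},
and the priority list is analogous to the monotone minimizers of
\cite{Topkis78}. Our cost, however, is not submodular, so those
results do not apply. The new step is Lemma~\ref{lem:key}, which
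parametrizes random controls by their expected usage of each level and
compares solutions of the final size equations in the majorization
order \cite{MOA11}.

The paper proceeds as follows. Section~\ref{sec:model} describes the
model. Theorem~\ref{thm:main} is stated in Section~\ref{sec:main} and
proved in Section~\ref{sec:proof}. Section~\ref{sec:variations} gives
some variations to which it extends and two that are NP-hard.
Section~\ref{sec:deterministic} treats multi-objective control without
randomization.

\subsection{The controlled multi-community model}
\label{sec:model}

There are $n$ communities, each with levels $L := \{1,\dots,M\}$,
$M\geq2$. When community $j$ is at level $\ell$, its infected are
removed at rate $\gamma_j(\ell)>0$ and spread the infection to
community $i$ at rate $\lambda_{ij}(\ell)\geq0$, where $i=j$ is
allowed. An element of $L^n$ is called a \textit{profile}, and a
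\textit{control} is a measurable map $a:[0,\infty)\to L^n$. Let
$S_i,I_i,R_i$ be the susceptible, infected and removed fractions of
the initial population of community $i$. For a parameter
$\theta\in[0,1]$, the dynamics is
\begin{align}
  \dot S_i(t) &= -S_i(t)\sum_j\lambda_{ij}(a_j(t))\,y_j(t),
  \qquad y_j := \frac{I_j}{S_j+I_j+\theta R_j}, \nonumber\\
  \dot I_i(t) &= S_i(t)\sum_j\lambda_{ij}(a_j(t))\,y_j(t)
  -\gamma_i(a_i(t))\,I_i(t), \label{eq:model}\\
  \dot R_i(t) &= \gamma_i(a_i(t))\,I_i(t). \nonumber
\end{align}
Thus $\theta$ is the share of the removed who continue to mix, and
$y_j$ is the prevalence in the mixing population. The classical model
is $\theta=1$. The case $\theta=0$ is the SIR-NC model for interacting
communities of \cite[Section 3.2]{BM20}. Throughout,
\begin{displaymath}
  S_i(0)=e^{-h_i},\quad I_i(0)=1-e^{-h_i},\quad R_i(0)=0,
  \qquad\mbox{with } h_i>0 \mbox{ for all } i.
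\end{displaymath}
Since $0\leq y_j\leq1$, both $S_i(t)$ and $I_i(t)$ stay positive. Let
$Z_j := 1-S_j(\infty)$ be the attack rate. A \textit{cost} is a
functional
\begin{equation}
  J=\sum_j\int_0^\infty k_j(a_j(t))\,y_j(t)\,dt+\sum_jd_jZ_j,
  \qquad k_j(\ell)\geq0,\ d_j\geq0.
  \label{eq:cost}
\end{equation}
Community sizes are absorbed in $k_j$ and $d_j$. For $\theta=1$, the
running cost is a charge per infected person per unit time.

Define the \textit{usage} of level $\ell$ and the \textit{exposure} of
community $j$ by
\begin{displaymath}
  m_{j\ell}(t) := \int_0^t\gamma_j(\ell)\,y_j(u)\,
  \mathbf{1}\{a_j(u)=\ell\}\,du,
  \qquad v_j(t) := -\log S_j(t).
\end{displaymath}
Their limits as $t\to\infty$ are denoted by $m_{j\ell}$ and $v_j$, and
$h_j$ is the initial exposure. Put
\begin{displaymath}
  r_{ij}(\ell) := \frac{\lambda_{ij}(\ell)}{\gamma_j(\ell)},\qquad
  c_{j\ell} := \frac{k_j(\ell)}{\gamma_j(\ell)},\qquad
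  (rm)_i := \sum_{j,\ell}r_{ij}(\ell)\,m_{j\ell},
\end{displaymath}
\begin{displaymath}
  \phi(v) := 1-e^{-v},\qquad
  \psi(v) := \int_0^v\frac{du}{1-\theta+\theta e^u}.
\end{displaymath}
Then $J=\sum_{j,\ell}c_{j\ell}m_{j\ell}+\sum_jd_j\phi(v_j)$, with the
convention $0\cdot\infty=0$. The function $\psi$ is elementary,
concave and strictly increasing, and
$v/(1+v)\leq\phi(v)\leq\psi(v)\leq v$. It is the identity for
$\theta=0$. For $\theta>0$ it is strictly concave and bounded by
$1/\theta$.

\begin{lemma}
  \label{lem:balance}
  (i) Every control satisfies the balance equations
  \begin{equation}
    v_i=h_i+(rm)_i,\qquad\sum_\ell m_{i\ell}=\psi(v_i),
    \qquad1\leq i\leq n.
    \label{eq:balance}
  \end{equation}
  Infinite values can occur only if $\theta=0$.

  (ii) Suppose that a finite array $\mu\geq0$ satisfies
  $\sum_\ell\mu_{i\ell}\geq\psi(h_i+(r\mu)_i)$ for all $i$. Let each
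  community $j$ go through the levels with $\mu_{j\ell}>0$, leaving
  level $\ell$ when $m_{j\ell}(t)$ reaches $\mu_{j\ell}$, and never
  leaving the last one. This control has $m\leq\mu$.
\end{lemma}

\begin{proof}
  Integrating $\dot S_i/S_i$ gives $v_i(t)=h_i+(rm(t))_i$. Let
  $w_i(t) := -\log(1-R_i(t))$. Then $\dot w_i=\gamma_iI_ie^{w_i}$ and
  $S_i+I_i+\theta R_i=\theta+(1-\theta)e^{-w_i}$, so that
  $\frac{d}{dt}\psi(w_i)=\gamma_iy_i$. Hence
  $\sum_\ell m_{i\ell}(t)=\psi(w_i(t))$. The function
  $I_i=e^{-w_i}-e^{-v_i}$ is integrable, because $R_i\leq1$, and is
  Lipschitz. It therefore tends to zero, and $w_i(t)\to v_i$. This
  proves (i).

  For (ii), suppose there is a first time $t$ at which
  $\sum_\ell m_{j\ell}(t)=\sum_\ell\mu_{j\ell}$ for some $j$. Then
  $m(t)\leq\mu$. Since $I_j(t)>0$, we have $w_j(t)<v_j(t)$, and so
  \begin{displaymath}
    \sum_\ell m_{j\ell}(t)=\psi(w_j(t))<\psi(v_j(t))
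    \leq\psi(h_j+(r\mu)_j)\leq\sum_\ell\mu_{j\ell}.
  \end{displaymath}
  This is a contradiction. Thus $m(t)\leq\mu$ for all $t$.
\end{proof}

For a profile $a$, let $r(a)$ be the matrix with entries
$r_{ij}(a_j)$. Scalar functions act on vectors componentwise. The next
lemma is the usual comparison principle for concave maps.

\begin{lemma}
  \label{lem:compare}
  If finite vectors $v,v'\geq0$ satisfy $v\leq h+r(a)\psi(v)$ and
  $v'\geq h+r(a)\psi(v')$, then $v\leq v'$.
\end{lemma}

\begin{proof}
  Suppose that $t := \max_iv_i/v'_i>1$. Concavity and $\psi(0)=0$ give
  $\psi(v)\leq\psi(tv')\leq t\psi(v')$. Since $h>0$, we get
  $v\leq h+tr(a)\psi(v')<tv'$ in every coordinate, contradicting the
  choice of $t$.
\end{proof}

Consequently, the final size equation
\begin{equation}
  v=h+r(a)\psi(v)
  \label{eq:final}
\end{equation}
has at most one finite solution $v\geq0$. If it has one, we call the
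profile $a$ \textit{finite}, denote the solution by $v(a)$, and put
$x(a) := \psi(v(a))$. By Lemma~\ref{lem:balance}, $v(a)$ is then the
exposure under the constant control $a$. For $\theta>0$, every profile
is finite.

\section{Analysis of the control problem}
\label{sec:analysis}

\subsection{The main theorem and its implications}
\label{sec:main}

We assume in this section that the levels are ordered, with level $1$
the strictest:

\smallskip\noindent
\textbf{$(\dagger)$}
$r_{ij}(1)\leq r_{ij}(2)\leq\dots\leq r_{ij}(M)$ for all $i,j$.
\smallskip

\noindent
This holds after relabeling whenever a restriction multiplies all the
outgoing rates of a community by a common factor, whatever the removal
rates are. No monotonicity or convexity of $k_j(\cdot)$ is needed. For
SIR-NC, where usage can be infinite, we also use the following
condition on a cost.

\smallskip\noindent
\textbf{$(\dagger\dagger)$} Either $\theta>0$, or all the $k_j(\ell)$
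are positive and some control has finite cost.
\smallskip

A \textit{lottery} is a control drawn at random at time $0$, so that
$(m,v)$ is a random solution of \eqref{eq:balance}. An ordinary
control is a special case. A \textit{nested lottery} is given by a
right continuous step function $A:[0,1)\to L^n$ that is nondecreasing
in every coordinate. One draws $\omega$ uniformly from $[0,1)$ and
holds the profile $A(\omega)$ for all time. A nested lottery uses at
most $n(M-1)+1$ of the $M^n$ profiles.

In statements about computation, the data $\theta,h,\lambda,\gamma,k,d$
and all thresholds are rational numbers written in binary, and
$0<\ep\leq1$.

\begin{theorem}
  \label{thm:main}
  Let $\theta\in[0,1]$ and assume $(\dagger)$.
  \begin{enumerate}
  \item[(i)] For every lottery with $E[m]$ finite, there is a nested
    lottery whose usage $\tilde m$ and attack rates $\tilde Z$ satisfy
    \begin{displaymath}
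      E[\tilde m_{j\ell}]\leq E[m_{j\ell}],\qquad
      E[\tilde Z_j]\leq E[Z_j]\qquad\mbox{for all } j,\ell.
    \end{displaymath}
    It is therefore at least as good for all costs \eqref{eq:cost}
    simultaneously.

  \item[(ii)] Let $J_1,\dots,J_K$ be costs, with $J_1$ satisfying
    $(\dagger\dagger)$, and let $C_1,\dots,C_K\geq0$. Let $\Delta^*$
    be the infimum over all lotteries of
    \begin{displaymath}
      \Delta := \max_{1\leq s\leq K}\,(E[J_s]-C_s).
    \end{displaymath}
    A nested lottery with $\Delta\leq\Delta^*+\ep$ can be computed in
    time polynomial in the input length and $\log(1/\ep)$. For $K=1$,
    the minimum of $J_1$ over all controls is attained by a constant
    control, and a constant control within $\ep$ of the minimum can be
    computed within the same time bound.

  \item[(iii)] Let $J$ satisfy $(\dagger\dagger)$, and for $\tau\geq0$
    let $J^\tau$ be $J$ with $d$ replaced by $\tau d$. There are
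    profiles $a^\tau$, nonincreasing in $\tau$ in every coordinate,
    such that the constant control $a^\tau$ minimizes $J^\tau$ over
    all controls.
  \end{enumerate}
\end{theorem}

Part (iii) gives a fixed list of at most $n(M-1)$ instructions, each
of the form `tighten community $j$ by one level'. For every price
$\tau$ of infection, it is optimal to start from $(M,\dots,M)$ and
carry out an initial segment of this list. No community has to be
relaxed as $\tau$ grows, even when restrictions in different
communities are substitutes. For one community and a different cost,
stronger control at a higher valuation of infections was observed
numerically in \cite[Section 4.3.1]{BM20}.

We now describe the convex problem. Its variable is an array of
\textit{stocks} $b=(b_{j\ell})_{j\leq n,\,\ell<M}\geq0$, where
$b_{j\ell}$ limits the expected usage of level $\ell$ in community
$j$. Level $M$ is unlimited. For $u\geq0$, let $\alpha_j(u)$ be the
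least $\ell<M$ with $u<b_{j1}+\dots+b_{j\ell}$, and let
$\alpha_j(u)=M$ if there is no such $\ell$. Consider the equation
\begin{equation}
  A_j(\omega)=\alpha_j\left(\int_0^\omega x_j(A(u))\,du\right),
  \qquad0\leq\omega<1,\quad1\leq j\leq n.
  \label{eq:greedy}
\end{equation}
It says that, as $\omega$ increases, each community draws on its
strictest remaining stock at rate $x_j(A(\omega))$. Note that $\omega$
indexes the outcomes of the lottery and is not time.

Equation \eqref{eq:greedy} is solved by a finite recursion. Start with
$A_j(0)=\alpha_j(0)$, keep the profile until some stock runs out,
update the profile, and repeat. Every step is forced. Hence at most
one nested lottery of finite profiles solves \eqref{eq:greedy}, and
exactly one does if all profiles are finite. We denote it by $A^b$ and
put
\begin{align}
  X_j(b) &:= \int_0^1x_j(A^b(\omega))\,d\omega,\qquad
  Y_j(b) := \int_0^1\phi(v_j(A^b(\omega)))\,d\omega, \nonumber\\
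  F_s(b) &:= \sum_j\left[\,\sum_{\ell<M}c^s_{j\ell}b_{j\ell}
    +c^s_{jM}\Big(X_j(b)-\sum_{\ell<M}b_{j\ell}\Big)^+
    +d^s_jY_j(b)\right], \label{eq:F}
\end{align}
where $c^s,d^s$ are the coefficients of $J_s$. For $\theta>0$ we shall
show that $F := \max_s(F_s-C_s)$ is convex, with minimum $\Delta^*$.
The case $\theta=0$ follows by truncation.

\subsubsection{Numerical Examples}

Take $\theta=1$, $\gamma\equiv1$ and three communities. Communities
$1$ and $2$ each start with $10\%$ infected and receive no further
infection. Each is either closed, with $k=3$ and no spreading, or
open, with $k=0$ and spreading rate $20$ to community $3$. Community
$3$ does not spread and has $k_3=0$ and $h_3=10^{-6}$. Let
$d=(0,0,1)$. To three decimals, the cost is $0.982$ with both sources
open, $1.165$ with one closed, and $0.600$ with both closed. Thus
doing nothing is a strict local minimum among profiles, and disjoint
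copies of this example give $2^{n/3}$ local minima. Writing
$b_{j1}=0.1\,\omega_j$ with $\omega_j\in[0,1]$, the function
\eqref{eq:F} is, to the same accuracy,
\begin{displaymath}
  0.982-0.191\,(\omega_1+\omega_2)+0.374\,|\omega_1-\omega_2|.
\end{displaymath}
This is convex and is least when both sources are closed.

Now let community $1$ spread to $2$ instead of $3$, and take
$h_2=10^{-6}$ and $k\equiv0$. The cost exceeds $0.99$ if communities
$1$ and $2$ are both open, and is below $10^{-4}$ otherwise. This cost
is not submodular on $L^n$, so its Lov\'asz extension is not convex.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Let $h_{\min} := \min_ih_i$, and let $\mathcal F$ be the set of
nondecreasing functions from $[0,1)$ to $[h_{\min},\infty)$. Write
$f\preceq g$ if $\int_0^\omega f\leq\int_0^\omega g$ for all
$\omega<1$. We use three standard facts about this order. First, if
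$\rho\geq0$ is bounded and nonincreasing, then it is a mixture of
indicators of initial intervals, and so
\begin{equation}
  f\preceq g\ \Longrightarrow\ \rho f\preceq\rho g.
  \label{eq:abel}
\end{equation}
Second, for $f,g\in\mathcal F$,
\begin{equation}
  f\preceq g\ \Longrightarrow\
  \psi(f)\preceq\psi(g)\ \mbox{ and }\ \phi(f)\preceq\phi(g).
  \label{eq:concave}
\end{equation}
Indeed, $\psi(f)-\psi(g)\leq\psi'(g)(f-g)$, where $\psi'$ is the right
derivative, and \eqref{eq:abel} applies with $\rho=\psi'(g)$. The same
argument works for $\phi$. Third, if a random variable $W\geq0$ has
quantile function $f$, then
\begin{equation}
  \int_0^\omega f=\min\{E[\chi W]:0\leq\chi\leq1,\ E[\chi]=\omega\}.
  \label{eq:quantile}
\end{equation}
The minimum is attained by a random variable $\chi$ that equals $1$ on
$\{W<f(\omega)\}$, equals $0$ on $\{W>f(\omega)\}$, and is constant on
the remaining event.

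\begin{lemma}
  \label{lem:key}
  Assume $(\dagger)$. Let $(m,v)$ be a random nonnegative solution of
  \eqref{eq:balance} with finite mean and with
  $E[m_{j\ell}]\leq b_{j\ell}$ for all $j$ and all $\ell<M$. Let
  $f^0_j$ be the quantile function of $v_j$. Then $A^b$ exists, and
  $v_j(A^b(\cdot))\preceq f^0_j$ for every $j$.
\end{lemma}

\begin{proof}
  For $f\in\mathcal F^n$, put $P^f_j(\omega) := \int_0^\omega\psi(f_j)$
  and
  \begin{displaymath}
    (Tf)_i(\omega) := h_i+\sum_j
    r_{ij}\big(\alpha_j(P^f_j(\omega))\big)\,\psi(f_j(\omega)).
  \end{displaymath}
  By $(\dagger)$, both factors of each summand are nondecreasing in
  $\omega$. Hence $Tf\in\mathcal F^n$. With
  $G_{ij}(z) := \int_0^zr_{ij}(\alpha_j(u))\,du$, a change of
  variables gives
  \begin{equation}
    \int_0^\omega(Tf)_i=h_i\omega+\sum_jG_{ij}(P^f_j(\omega)).
    \label{eq:T}
  \end{equation}
  Each $G_{ij}$ is continuous and nondecreasing. By \eqref{eq:concave}
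  and \eqref{eq:T}, $T$ preserves the order $\preceq$, taken
  componentwise.

  We next show that $Tf^0\preceq f^0$. Observe that if
  $z_1,\dots,z_M\geq0$ and $z_\ell\leq b_{j\ell}$ for $\ell<M$, then
  \begin{equation}
    \sum_\ell r_{ij}(\ell)\,z_\ell\geq G_{ij}\Big(\sum_\ell z_\ell\Big).
    \label{eq:fill}
  \end{equation}
  To see this, place intervals of lengths $z_1,\dots,z_M$ end to end,
  starting at $0$. An interior point $u$ of the $\ell$th interval has
  $\alpha_j(u)\leq\ell$, and hence
  $r_{ij}(\alpha_j(u))\leq r_{ij}(\ell)$. Integrating over $u$ gives
  \eqref{eq:fill}.

  Fix $i$ and $\omega$, and let $\chi$ attain the minimum in
  \eqref{eq:quantile} for $W=v_i$. Using \eqref{eq:balance}, then
  \eqref{eq:fill} with $z_\ell=E[\chi m_{j\ell}]$, and then
  \eqref{eq:quantile} for $W=\psi(v_j)$, we obtain
  \begin{align*}
    \int_0^\omega f^0_i=E[\chi v_i]
    &=h_i\omega+\sum_j\sum_\ell r_{ij}(\ell)\,E[\chi m_{j\ell}]\\
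    &\geq h_i\omega+\sum_jG_{ij}\big(E[\chi\psi(v_j)]\big)\\
    &\geq h_i\omega+\sum_jG_{ij}\Big(\int_0^\omega\psi(f^0_j)\Big)
    \ =\ \int_0^\omega(Tf^0)_i.
  \end{align*}

  It follows that the iterates $f^q := T^qf^0$ decrease in the order
  $\preceq$. The convex functions $\omega\mapsto\int_0^\omega f^q_i$
  thus decrease to a convex limit. Their subgradients $f^q_i(\omega)$
  converge wherever this limit is differentiable, hence almost
  everywhere, to a function $f^\infty_i\in\mathcal F$. Also,
  \begin{displaymath}
    (1-\omega)f^q_i(\omega)\leq\int_0^1f^q_i\leq E[v_i]<\infty.
  \end{displaymath}
  So bounded convergence applies on $[0,\omega]$ for every $\omega<1$.
  It gives $f^\infty\preceq f^0$ and, by \eqref{eq:T},
  $f^\infty=Tf^\infty$ almost everywhere.

  Put $A_j(\omega) := \alpha_j(P^{f^\infty}_j(\omega))$. This is a
  nested lottery, and it takes each of its values on an interval of
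  positive length. The identity $f^\infty=Tf^\infty$ says that, for
  almost every $\omega$, $f^\infty(\omega)$ solves \eqref{eq:final}
  for the profile $A(\omega)$. Hence these profiles are finite, and
  $f^\infty=v(A(\cdot))$ almost everywhere. Therefore $A$ solves
  \eqref{eq:greedy}, that is, $A=A^b$.
\end{proof}

\medskip\noindent
\textbf{Proof of (i).} Take $b_{j\ell}=E[m_{j\ell}]$ for $\ell<M$.
Lemma~\ref{lem:key} and \eqref{eq:concave}, with $\omega\uparrow1$,
give
\begin{equation}
  X_j(b)\leq E[\psi(v_j)]=\sum_{\ell\leq M}E[m_{j\ell}],\qquad
  Y_j(b)\leq E[\phi(v_j)].
  \label{eq:XY}
\end{equation}
By \eqref{eq:greedy}, the expected usage of a level $\ell<M$ under
$A^b$ is at most $b_{j\ell}$. That of level $M$ equals
$(X_j(b)-\sum_{\ell<M}b_{j\ell})^+$, which is at most $E[m_{jM}]$ by
\eqref{eq:XY}. Thus $A^b$ is the required lottery.

\medskip\noindent
\textbf{Proof of (ii).} We use the ellipsoid method in the following
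form \cite[Section 4.3]{GLS88}. Suppose that a convex function on a
rational box has a known Lipschitz constant, and that it can be
evaluated at rational points to any prescribed number of bits in
polynomial time. Then an $\ep$-minimizer can be found in time
polynomial in the dimension, the encoding lengths of the data
(including the box and the Lipschitz constant), and $\log(1/\ep)$.

In Steps 1--4, let $\theta>0$, so that $\psi\leq\Psi := 1/\theta$.

\smallskip\noindent
\textit{Step 1: Convexity.} Say that a lottery \textit{respects} $b$
if $E[m_{j\ell}]\leq b_{j\ell}$ for all $j$ and all $\ell<M$. By
Lemma~\ref{lem:key}, \eqref{eq:XY} holds for every such lottery, and
$A^b$ is one of them. Hence $X_j(b)$ and $Y_j(b)$ are the minima of
$E[\psi(v_j)]$ and $E[\phi(v_j)]$ over the lotteries that respect $b$.
A mixture of two lotteries respects the corresponding mixture of their
stocks. So $X_j$ and $Y_j$ are convex and nonincreasing, and $F$ is
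convex.

The lottery $A^b$ has $E[J_s]\leq F_s(b)$. Conversely, for any
lottery, the stocks $b_{j\ell}=E[m_{j\ell}]$ lie in $[0,\Psi]$ and
satisfy $F_s(b)\leq E[J_s]$, by the proof of (i). Therefore the
infimum of $F$ over $[0,\Psi]^{n(M-1)}$ is $\Delta^*$.

\smallskip\noindent
\textit{Step 2: A Lipschitz bound.} Let $b^-\geq0$ be obtained from
$b$ by lowering one entry $b_{i\ell}$ by $\eta$. Every profile with
$a_i=\ell$ has usage $m_{i\ell}\geq\psi(h_{\min})$. So we can make
$A^b$ respect $b^-$ by moving probability at most
$\eta/\psi(h_{\min})$ from such profiles to $(M,\dots,M)$. By Step 1,
\begin{displaymath}
  0\leq X_j(b^-)-X_j(b)\leq\frac{\Psi\eta}{\psi(h_{\min})},\qquad
  0\leq Y_j(b^-)-Y_j(b)\leq\frac{\eta}{\psi(h_{\min})}.
\end{displaymath}
Since $\psi(h_{\min})\geq h_{\min}/(1+h_{\min})$, $F$ has a Lipschitz
constant of polynomial encoding length on the nonnegative orthant.

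\smallskip\noindent
\textit{Step 3: Computing $v(a)$.} The vector $v(a)$ lies in
$[0,V]^n$, where $V := \max_i(h_i+\Psi\sum_jr_{ij}(M))$. On this box,
define the convex function
\begin{displaymath}
  e(v) := \max_i\Big(v_i-h_i-\sum_jr_{ij}(a_j)\psi(v_j)\Big)^+.
\end{displaymath}
Given $v$, let $t=1+e(v)/h_{\min}$. Then $v\leq th+r(a)\psi(v)$, while
concavity gives $tv(a)\geq th+r(a)\psi(tv(a))$.
Lemma~\ref{lem:compare}, with $th$ in place of $h$, yields
$v\leq tv(a)$. Hence
\begin{displaymath}
  (V/h_{\min})\,e(v)-v_i\geq-v_i(a),
\end{displaymath}
with equality at $v=v(a)$. The left side is convex and has an explicit
Lipschitz constant. By minimizing it, we obtain $v_i(a)$ to any
prescribed number of bits in polynomial time.

\smallskip\noindent
\textit{Step 4: Computing $F(b)$.} For rational $b$, run the recursion
for \eqref{eq:greedy} in exact arithmetic, but with each $x_j(a)$
replaced by a positive dyadic rational within $\eta$ of it. There are
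at most $n(M-1)+1$ stages, and each adds polynomially many bits to a
common denominator. The result is a nested lottery $\hat A$ with
rational breakpoints. Let $\hat b_{j\ell}$ be its true expected usage.
For $\ell<M$, put
\begin{displaymath}
  b'_{j\ell} := \begin{cases}
    \hat b_{j\ell} & \mbox{if } \ell<\hat A_j(1-),\\
    \max(\hat b_{j\ell},b_{j\ell}) & \mbox{otherwise.}
  \end{cases}
\end{displaymath}
The approximate usage equals $b_{j\ell}$ in the first case and is at
most $b_{j\ell}$ in the second. Hence
$|b'_{j\ell}-b_{j\ell}|\leq\eta$.

Suppose that $\hat A_j(\omega)=\ell$. Then
$\int_0^\omega x_j(\hat A)\geq\sum_{\ell'<\ell}b'_{j\ell'}$. If
$\ell<M$, this integral is also strictly less than
$\sum_{\ell'\leq\ell}b'_{j\ell'}$, because level $\ell$ remains in use
just to the right of $\omega$. Thus $\hat A$ solves \eqref{eq:greedy}
exactly for the stocks $b'$, that is, $\hat A=A^{b'}$.

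Now $X_j(b')$, $Y_j(b')$ and $\hat b$ are finite sums that Step 3
evaluates to any accuracy. So we can compute $F(b')$, and by Step 2
also $F(b)$, to any prescribed number of bits in polynomial time. The
ellipsoid method gives $b$ with $F(b)\leq\Delta^*+\ep/2$. For $\eta$
small enough, and of polynomial length, the corresponding $\hat A$ has
$\Delta\leq F(b')\leq\Delta^*+\ep$.

\smallskip\noindent
\textit{Step 5: The case $\theta=0$.} By $(\dagger\dagger)$,
$c_{\min} := \min_{j,\ell}c^1_{j\ell}>0$, and every lottery with
$\Delta<\infty$ has $E[m]$ finite. By (i), finite profiles exist, and
$\Delta^*$ is the infimum over lotteries of finite profiles. A finite
profile has $r(a)v(a)<v(a)$ in every coordinate. So $r(a)$ has
spectral radius less than $1$, and $v(a)=(\mathrm{Id}-r(a))^{-1}h$.
Cramer's rule gives an integer $U\geq1$, computable in polynomial
time, that bounds all $C_s$, and all $v_j(a)$ and $J_s(a)$ for finite
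$a$. In particular, $\Delta^*\leq U$.

In \eqref{eq:balance} and \eqref{eq:final}, replace $\psi(v)=v$ by
$\min(v,\Psi)$, where $\Psi := U+6U^2/(c_{\min}\ep)$. This function is
bounded, concave, nondecreasing and zero only at $0$. Hence
Lemmas~\ref{lem:compare} and~\ref{lem:key} and Steps 1--4 apply to
random solutions of the truncated equations; \eqref{eq:final} now has
a solution for every profile, by monotone iteration from $h$. The
originally finite profiles keep their exposures and costs. We
therefore obtain a nested lottery whose truncated costs satisfy
$\Delta\leq\Delta^*+\ep/2$, and in particular $E[J_1]\leq3U$.

A profile that is not originally finite has some $v_j>\Psi$ in the
truncated equations, so its truncated cost $J_1$ is at least
$c_{\min}\Psi$. Such profiles therefore have total probability
$\pi\leq\ep/(2U)$. Delete them and renormalize. The lottery remains
nested, and each $E[J_s]$ increases by at most $\pi U\leq\ep/2$.

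\smallskip
Finally, let $K=1$. By (i), any control of finite cost is matched by a
mixture of constant controls, and hence by one of them. So a constant
control is optimal. An $\ep$-optimal one is found by computing the
nested lottery to accuracy $\ep/3$, evaluating its profiles to
accuracy $\ep/3$, and taking the best.

\medskip\noindent
\textbf{Proof of (iii).} For a finite profile, write
$J^\tau(a)=H(a)+\tau D(a)$, where $D=\sum_jd_jZ_j$. By (ii), the
optimal cost $J^*(\tau)$ is the minimum of these finitely many affine
functions. Suppose that it has $q$ linear pieces on $[0,\infty)$, and
choose $\tau_1>\dots>\tau_q$, one in the interior of each piece. For
$\omega\in[(i-1)/q,i/q)$, let $\tau(\omega) := \tau_i$ and let
$B(\omega)$ be a fixed optimal profile for $\tau_i$.

View $B$ as a lottery, and let $A$ be the nested lottery constructed
from it in (i). Then $\int_0^1H(A)\leq\int_0^1H(B)$. By
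Lemma~\ref{lem:key}, \eqref{eq:concave} and \eqref{eq:quantile},
\begin{displaymath}
  Z_j(A(\cdot))\preceq\phi(f^0_j)\preceq Z_j(B(\cdot)).
\end{displaymath}
So $D(A(\cdot))\preceq D(B(\cdot))$. Since $\tau(\cdot)$ is
nonincreasing, \eqref{eq:abel} gives
\begin{displaymath}
  \int_0^1J^{\tau(\omega)}(A(\omega))\,d\omega\leq
  \int_0^1J^{\tau(\omega)}(B(\omega))\,d\omega=
  \int_0^1J^*(\tau(\omega))\,d\omega.
\end{displaymath}
Hence $A(\omega)$ is optimal for $\tau(\omega)$ for almost every
$\omega$. Choosing one such $\omega$ in each interval gives profiles
$a^{(1)}\leq\dots\leq a^{(q)}$, with $a^{(i)}$ optimal for $\tau_i$.
The affine function $\tau\mapsto J^\tau(a^{(i)})$ lies above $J^*$ and
touches it at an interior point of a linear piece. It therefore equals
$J^*$ on that whole piece. This completes the proof of
Theorem~\ref{thm:main}. \hfill$\qed$

\section{Further Variations}
\label{sec:variations}

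\subsection{Switching costs, continuous testing and latency}

Theorem~\ref{thm:main} remains true if nonnegative switching costs are
charged at times $t>0$, since constant controls do not pay them.

It also covers a removal rate that varies in an interval, as in
\cite{BM20}, provided that $k_j$ is affine in this rate and the
spreading rates do not depend on it. Take the two endpoints as levels,
and split $y_j\,dt$ between them in the proportions that reproduce the
actual rate. The cost and the balance equations are unchanged.

Finally, adding a latent compartment to the classical model does not
change \eqref{eq:balance}. So the theorem holds for SEIR as well.

\subsection{Unordered levels and start-up costs}

Two other changes destroy tractability.

\begin{theorem}
  \label{thm:limits}
  Let $\theta=1$, $M=2$ and $K=1$. It is NP-hard to compute the
  optimal cost to within $1/8$ in each of the following cases.
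  \begin{enumerate}
  \item[(i)] Assumption $(\dagger)$ is dropped.
  \item[(ii)] Assumption $(\dagger)$ holds, but a unit cost is added
    for each community that ever uses level $1$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Take a graph with $N$ vertices, and let $\nu$ be the size of its
  smallest vertex cover. Computing $\nu$ is NP-hard \cite{Karp72}. In
  each case we construct an instance, with $\gamma\equiv1$ and
  $k\equiv0$, whose optimal cost is within $1/4$ of $\nu$. Rates and
  weights that are not mentioned are zero.

  (i) Each vertex is a community with $h=1/(4N)$ and $d=1$. Each edge
  is a community with $h=1$, whose two levels spread at rate $16N$ to
  one or the other endpoint. An edge has total usage $\phi(1)>1/2$. So
  one of its endpoints has exposure at least $4N$ and attack rate at
  least $1-1/(4N)$. These endpoints form a cover, whence
  $J\geq\nu-1/4$. Directing all edges into a smallest cover gives
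  $J\leq\nu+1/4$.

  (ii) Orient the edges arbitrarily. There is one community for each
  vertex and a further community $0$ with $d_0=4N$. All of them have
  $h=\eta := 1/(16N(N+1))$. At level $1$ a vertex does not spread. At
  level $2$ it spreads at rate $1/\eta$ along its outgoing edges and
  at rate $1$ to community $0$. Suppose that neither end of an edge
  $u\to w$ ever uses level $1$. Then $v_w\geq\phi(\eta)/\eta\geq1/2$,
  so $v_0\geq1/3$ and $Z_0\geq1/4$, and the cost is at least $N$.
  Hence every control costs at least $\nu$. Holding a smallest cover
  at level $1$ and the rest at level $2$ gives $v_0\leq(N+1)\eta$, and
  costs at most $\nu+1/4$.
\end{proof}

\section{Multi-objective Control without Randomization}
\label{sec:deterministic}

\subsection{The control problem}

The multi-objective problem of \cite[Section 4.4]{BM20} asks for one
control that keeps several costs below prescribed thresholds. We study
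it with budgets on running costs and caps on attack rates. Let
$J_1,\dots,J_K$ be costs with $d=0$, and let $C_s\geq0$ and $\vb_j>0$
be rational. The problem is to find a control such that
\begin{equation}
  J_s\leq C_s\quad(1\leq s\leq K),\qquad
  Z_j\leq1-e^{-\vb_j}\quad(1\leq j\leq n).
  \label{eq:P}
\end{equation}
The number $K$ is part of the input, there are no switching costs, and
$(\dagger)$ is not assumed. We associate with \eqref{eq:P} the linear
constraints
\begin{equation}
  \mu\geq0,\qquad h_i+(r\mu)_i\leq\sum_\ell\mu_{i\ell},\qquad
  h_i+(r\mu)_i\leq\vb_i,\qquad
  \sum_{j,\ell}c^s_{j\ell}\mu_{j\ell}\leq C_s,
  \label{eq:LP}
\end{equation}
for all $i$ and $s$. Since $\psi(v)\leq v$,
Lemma~\ref{lem:balance}(ii) turns any solution of \eqref{eq:LP} into a
control that satisfies \eqref{eq:P}, \textit{for every} $\theta$. This
control switches at most $M-1$ times in each community, and a
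community needs to monitor only its own usage.

\subsection{Explicit solution for SIR-NC}

\begin{theorem}
  \label{thm:nc}
  Let $\theta=0$.
  \begin{enumerate}
  \item[(i)] Problem \eqref{eq:P} has a solution if and only if
    \eqref{eq:LP} does. It is therefore solvable in polynomial time.
  \item[(ii)] For a single cost with $d=0$ that satisfies
    $(\dagger\dagger)$, the optimal cost from any state with $S,I>0$
    is
    \begin{displaymath}
      \sum_ip_i\log\left(1+\frac{I_i}{S_i}\right),
    \end{displaymath}
    where $p$ is the greatest nonnegative vector such that
    \begin{equation}
      p_j\leq\min_\ell\Big(c_{j\ell}+\sum_ip_ir_{ij}(\ell)\Big),
      \qquad1\leq j\leq n.
      \label{eq:bellman}
    \end{equation}
    Holding each community at a level that attains this minimum is
    optimal from every such state.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (i) One direction was shown above. For the other, $\psi$ is the
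  identity, so by \eqref{eq:balance} the usage of any solution of
  \eqref{eq:P} satisfies \eqref{eq:LP}.

  (ii) For $\theta=0$, the prevalences do not depend on $R$ and are
  unchanged when $(S_i,I_i)$ is rescaled. The state $(S,I)$ therefore
  corresponds to $h_i=\log(1+I_i/S_i)$. By Lemma~\ref{lem:balance},
  the optimal cost is the minimum of $\sum c_{j\ell}\mu_{j\ell}$
  subject to the first two constraints of \eqref{eq:LP}. The dual
  program maximizes $\sum_ip_ih_i$ over $p\geq0$ satisfying
  \eqref{eq:bellman}. Its feasible set does not depend on $h$ and is
  closed under componentwise maxima. It is compact, because the value
  is finite for one $h>0$. So it has a greatest element $p$, which is
  optimal for all $h$.

  Equality holds in \eqref{eq:bellman}, since otherwise some $p_j$
  could be increased. A minimizing profile $a$ thus satisfies
  $p=c(a)+r(a)^Tp$, where $c(a) := (c_{ja_j})_j>0$. Hence $r(a)$ has
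  spectral radius less than $1$, and the constant control $a$ has cost
  $c(a)^T(\mathrm{Id}-r(a))^{-1}h=p^Th$.
\end{proof}

\noindent\textbf{Remark} Equation \eqref{eq:bellman} has the form
familiar from positive linear systems
\cite{Rantzer22,Blanchini23,Li25}. Here it is exact for the nonlinear
dynamics \eqref{eq:model}.

\subsection{A sharp threshold when the removed continue to mix}

Now fix rational $\theta\in(0,1]$ and $\vb>0$, and let $\vb_j=\vb$ for
all $j$. For $\kappa\geq1$, let $\mathcal P_\kappa$ be problem
\eqref{eq:P} with all $\lambda_{ij}(\ell)$ and all $h_i$ multiplied by
$\kappa$. Say that an algorithm has \textit{margin} $\kappa$ if it
answers `yes' whenever $\mathcal P_\kappa$ has a solution and `no'
whenever $\mathcal P_1$ has none. Margin $1$ means deciding
\eqref{eq:P} exactly. Define
\begin{displaymath}
  \kappa^* := \frac{\vb}{\psi(\vb)}>1.
\end{displaymath}
For the classical model with attack rates capped at
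$\delta=1-e^{-\vb}$, this is $-\log(1-\delta)/\delta$, or about
$1.054$ for a cap of $10\%$.

\begin{theorem}
  \label{thm:sharp}
  Let $\theta$ and $\vb$ be fixed as above.
  \begin{enumerate}
  \item[(i)] If $\mathcal P_{\kappa^*}$ has a solution, then
    \eqref{eq:LP} is feasible and yields a solution of $\mathcal P_1$.
    Thus the SIR-NC linear program has margin $\kappa^*$.
  \item[(ii)] Let $1\leq\kappa<\kappa^*$. Unless
    $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm has margin
    $\kappa$. This remains true if $M=2$, $(\dagger)$ holds, and the
    network is a disjoint union of directed paths.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (i) A solution of $\mathcal P_{\kappa^*}$ has
  $v_i=\kappa^*(h_i+(rm)_i)\leq\vb$. By concavity,
  $\psi(v)\geq v/\kappa^*$ on $[0,\vb]$. Hence
  $\sum_\ell m_{i\ell}=\psi(v_i)\geq h_i+(rm)_i$, and $\mu=m$
  satisfies \eqref{eq:LP}.

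  (ii) We use Zuckerman's theorem \cite{Zuckerman07}: for every
  $\ep>0$, it is NP-hard to approximate the chromatic number of an
  $N$-vertex graph within a factor $N^{1-\ep}$. The device of imposing
  one constraint per clique is taken from Chekuri and Khanna
  \cite{Chekuri04}.

  Choose a rational $g$ with $1<g<\kappa^*/\kappa$, so that
  $\kappa g\psi(\vb)<\vb$. Since $\psi'(0)=1$, there is a rational
  $z\in(0,\vb/\kappa]$ with $\sigma := \psi(z)-z/g>0$. Put
  $g' := g\vb/z\geq g$, and choose an integer $Q\geq2$ with
  $Q\sigma>\vb$. These constants depend only on $\theta,\vb,\kappa$.

  Given a graph with $N$ vertices and an integer $1\leq q\leq N$,
  create communities $(w,1),\dots,(w,q+1)$ for each vertex $w$. Let
  $\gamma\equiv1$. At level $1$ no community spreads. At level $2$,
  community $(w,i)$ spreads only to $(w,i+1)$, at rate $g$ if $i<q$
  and at rate $g'$ if $i=q$, while $(w,q+1)$ does not spread. The
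  initial exposure is $z$ at $(w,1)$ and $\eta$ elsewhere. We take
  $\eta=2^{-\beta q}$, with a constant integer $\beta$ so large that
  \begin{equation}
    \kappa\eta+\kappa g\psi(\vb)\leq\vb,\qquad
    \kappa\eta\,(q+1)(\kappa g')^q\leq\vb.
    \label{eq:eta}
  \end{equation}
  For each clique $W$ of size $Q$ and each $i\leq q$, impose the
  budget
  \begin{equation}
    \sum_{w\in W}m_{(w,i),1}\leq\vb.
    \label{eq:clique}
  \end{equation}
  The instance has polynomial size.

  Suppose that the graph has a proper coloring
  $w\mapsto i(w)\in\{1,\dots,q\}$. Hold each $(w,i(w))$ at level $1$
  and all other communities at level $2$. In $\mathcal P_\kappa$ we
  have $v_{(w,1)}=\kappa z\leq\vb$. The first inequality in
  \eqref{eq:eta} then gives $v_{(w,i)}\leq\vb$ for all $i\leq i(w)$.
  Further along the path, $v_{(w,i(w)+1)}=\kappa\eta$ and
  $v_{(w,i+1)}\leq\kappa\eta+\kappa g'v_{(w,i)}$, so the caps hold by
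  the second inequality. Each sum in \eqref{eq:clique} has at most one
  nonzero term, and that term is at most $\psi(\vb)\leq\vb$. So
  $\mathcal P_\kappa$ has a solution.

  Conversely, take any solution of $\mathcal P_1$. Suppose that some
  vertex $w$ has $m_{(w,i),1}\leq\sigma$ for all $i\leq q$. If
  $i\leq q$ and $v_{(w,i)}\geq z$, then by \eqref{eq:balance},
  \begin{displaymath}
    m_{(w,i),2}\geq\psi(z)-\sigma=z/g.
  \end{displaymath}
  By induction, $v_{(w,i)}\geq z$ for all $i\leq q$. Then
  $v_{(w,q+1)}\geq\eta+g'z/g>\vb$, which violates the cap. So each $w$
  can be given a color $i\leq q$ with $m_{(w,i),1}>\sigma$. By
  \eqref{eq:clique} and $Q\sigma>\vb$, no color class contains a
  clique of size $Q$.

  By the Ramsey bound $R(Q,t)\leq\binom{Q+t-2}{Q-1}\leq t^Q$, any set
  of at least $\sqrt N$ vertices in one class contains an independent
  set of size $\lfloor N^{1/(2Q)}\rfloor$. Remove such sets until
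  fewer than $\sqrt N$ vertices remain, and give each remaining vertex
  its own color. This colors the class properly with at most
  $3N^{1-1/(2Q)}$ colors. Hence the chromatic number of the graph is
  at most $3qN^{1-1/(2Q)}$.

  Now run an algorithm with margin $\kappa$ for $q=1,\dots,N$, and let
  $q_0$ be the least value for which it answers `yes'. By the above,
  the chromatic number lies between $q_0$ and $3q_0N^{1-1/(2Q)}$. If
  the algorithm runs in polynomial time, Zuckerman's theorem gives
  $\mathrm{P}=\mathrm{NP}$.
\end{proof}

\section{Discussion and Conclusions}

For ordered interventions on the infected, with running costs
proportional to prevalence, the multi-community control problem can be
solved globally in polynomial time. The reason is that a single greedy
rule, which spends the strictest stocks on the mildest outcomes,
minimizes the expected attack rates of all communities at once. The
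same fact gives constant optimal controls, a priority list, and the
solution of the multi-objective problem in expectation.

The results also locate the advantage of SIR-NC suggested in
\cite{BM20}. For one objective, or for objectives in expectation, the
classical model is tractable too. For constraints that must hold with
certainty, SIR-NC is the only model in the family \eqref{eq:model}
that is solvable in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.
Under the same assumption, its linear program has the best possible
margin for all the other models.

Our arguments depend on the cost being a function of the usage $m$.
They do not cover the lockdown costs of \cite{BM20} that accrue
regardless of prevalence, finite horizons, constraints on the peak of
$I(t)$, or measures that shield susceptibles rather than restrict the
infected. In those problems the timing of an intervention matters, and
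we leave them open. It would also be useful to replace the ellipsoid
method by a combinatorial algorithm, as has been done for submodular
minimization.

\end{document}
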